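# Discrete-Time LQ Stochastic Two-Person Non-zero-Sum Difference Games with Random Weights: Sharp Limits of Open-Loop Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the linear quadratic (LQ) difference game of Wu, Li and Meng with constant dynamics, random convex weights and no cross terms. For i.i.d. noise taking at least five values, the game is well-posed for all weights and horizons if and only if one player has no influence or a two-step controllability matrix has rank one. For scalar games, we then ask within what ratio the players' state weights may vary around a common deterministic profile when the control weights and the noise law are arbitrary. If the players share an input direction orthogonal to the free dynamics, the critical ratio is exactly 9 at every horizon $N\ge2$. If the angle $\varphi$ between the two is oblique, the critical ratio is given by an explicit recursion for all large $N$ and tends to 1 at the rate $\sin^N\varphi$. For distinct input directions we compute it at every horizon.

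**Keywords:** Open-loop Nash equilibrium; Random coefficients; Non-symmetric Riccati equation; Non-existence

## 1 Introduction

In a convex LQ game each player has a unique best response, but the two responses need not be consistent. Existence of an open-loop Nash equilibrium is therefore a separate question, usually approached through non-symmetric Riccati equations.

In continuous time, Eisele [2] showed that equilibria can fail to exist or to be unique, and Engwerda [3] showed that scalar deterministic games avoid this difficulty. Hamadène [4] solved stochastic games whose adjoint equations can be summed into one. Sun and Yong [5] characterized equilibria through forward-backward systems.

In discrete time, Niu et al. [6] solve coupled forward-backward equations under monotonicity hypotheses. Ji and Liu [7] give solvability conditions that are checked along a backward recursion. The recent deterministic analysis of Salizzoni et al. [8] likewise assumes invertibility along the Riccati recursion.

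Wu, Li and Meng [1] treat random coefficients. Their feedback formula requires a matrix $\Upsilon$ to be invertible at every stage. A remark in their Section 4.2 derives this from non-negativity of the Riccati solution and an unspecified non-degeneracy of the dynamics, and their first open problem asks for verifiable existence conditions. Example 2.4 below shows that non-negativity is not enough, even with one stage and a scalar state.

**This paper measures how much randomness in the weights the existence theory can tolerate.** The dynamics are constant and the costs have no cross terms throughout. The contributions are the following.

- In any dimension, for i.i.d. noise with at least five values, we identify the dynamics for which convexity alone gives well-posedness (Theorem 4.1). For scalar games we do so for every i.i.d. noise (Theorem 4.2).
- For scalar games with arbitrary control weights and noise, we give an existence condition that involves only the range of the state weights, together with matching counterexamples (Theorem 5.5). For each system the critical range is found exactly at all but finitely many horizons. At the remaining horizons we obtain only bounds.
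- For generic scalar dynamics and Gaussian noise, a single random terminal weight with values in $\{1,1+\varepsilon\}$ can destroy the equilibrium at a horizon of order $\log(1/\varepsilon)$ (Proposition 5.6).

We know of no earlier sharp bound of this kind, but several ingredients are classical. Lemma 5.1 is a relative of Wielandt's inequality [9], used in the manner of Rosen's monotonicity method [10]. The principal-minor and sign-splitting arguments come from the theory of P-matrices [11, 12]. The predictable sign changes in Lemma 5.2 are modelled on martingale transforms [13].

Section 2 states the problem and Section 3 collects lemmas on the Riccati equations. Section 4 treats unrestricted weights, Section 5 computes the critical ratio, and Section 6 concludes.

## 2 Problem Statement

Let $\omega_0,\omega_1,\dots$ be real random variables, let $\mathcal F_k=\sigma(\omega_0,\dots,\omega_k)$, and let $\mathcal F_{-1}$ be trivial. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$, and $\|\cdot\|$ for the $L^2$ norm. As in [1], we assume
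$$\mathbb E_k\omega_k=0,\qquad \mathbb E_k\omega_k^2=1,\qquad \mathbb E\omega_k^4<\infty. \tag{2.1}$$
A process is *predictable* if its $k$-th term is $\mathcal F_{k-1}$-measurable.

For a block column $f=\binom{f^0}{f^1}$ with $2n$ rows, put $f(w)=f^0+wf^1$ and $f_k=f(\omega_k)$. Given constant matrices $A,\dots,F$, set
$$a=\binom AD,\qquad b=\binom BE,\qquad c=\binom CF .$$
The state equation is
$$x_{k+1}=a_kx_k+b_ku_k+c_kv_k+\beta_k+\sigma_k\omega_k,\qquad x_0=\xi\in\mathbb R^n. \tag{2.2}$$
The controls $u_k\in\mathbb R^m$ and $v_k\in\mathbb R^l$ are predictable and square-integrable. The cost of Player 1 is
$$\mathcal J_1=\frac12\mathbb E\Big[\sum_{k=0}^N\langle Q_kx_k+2q_k,x_k\rangle+\sum_{k=0}^{N-1}\langle R_ku_k+2\rho_k,u_k\rangle\Big],$$
and that of Player 2 is
$$\mathcal J_2=\frac12\mathbb E\Big[\sum_{k=0}^N\langle P_kx_k+2p_k,x_k\rangle+\sum_{k=0}^{N-1}\langle S_kv_k+2\theta_k,v_k\rangle\Big].$$
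The nonhomogeneous terms $\beta,\sigma,q,p,\rho,\theta$ are predictable and square-integrable. We also write $(Q^1,Q^2)=(Q,P)$ and $(q^1,q^2)=(q,p)$. The following assumption is always in force.

**Assumption 2.1.** The weights $Q,P,R,S$ are symmetric, bounded and predictable. They satisfy $Q_k,P_k\succeq0$ and $R_k,S_k\succeq\delta I$ for some $\delta>0$.

**Problem 2.1.** Find an *open-loop Nash equilibrium*, that is, a pair $(u^*,v^*)$ such that $u^*$ minimizes $\mathcal J_1(\cdot,v^*)$ and $v^*$ minimizes $\mathcal J_2(u^*,\cdot)$.

**Definition 2.2.** The game is *well-posed* if Problem 2.1 has exactly one solution for every $\xi$ and all nonhomogeneous terms. It is *scalar* if $n=m=l=1$.

In a scalar game $a,b,c$ are vectors in $\mathbb R^2$, and $\mathbb E_k[f_kg_k]=\langle f,g\rangle$ for $f,g\in\mathbb R^2$. Angles are measured between lines, so they lie in $[0,\pi/2]$.

**Definition 2.3.** A scalar game has *spread at most $\Lambda$* if there are deterministic numbers $z_k\ge0$ with
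$$z_k\le Q_k\le\Lambda z_k,\qquad z_k\le P_k\le \Lambda z_k,\qquad 0\le k\le N.$$
The *tolerance* $\Lambda_N=\Lambda_N(a,b,c)\in[1,\infty]$ is the infimum of those $\Lambda\ge1$ for which some game with these dynamics, horizon $N$ and spread at most $\Lambda$ is not well-posed. The noise and the control weights are restricted only by (2.1) and Assumption 2.1.

**Example 2.4.** Let $N=1$ and $x_1=\xi+u+v\omega_0$. Let $\omega_0$ equal $1,-\frac13,-3$ with probabilities $\frac6{16},\frac9{16},\frac1{16}$. For $\Lambda>9$, take
$$Q_1=1+(\Lambda-1)\mathbf 1_{\{\omega_0=-3\}},\quad P_1=1+(\Lambda-1)\mathbf 1_{\{\omega_0=-1/3\}},\quad R_0=S_0=\frac{\Lambda-9}8,$$
and let all other data vanish. With $\lambda=(\Lambda-1)/16>1/2$, the first-order conditions are
$$3\lambda(u-v)+(1+\lambda)\xi=0,\qquad -3\lambda(u-v)-3\lambda\xi=0.$$
Their sum is $(1-2\lambda)\xi=0$. Hence there is no equilibrium for any $\xi\ne0$.

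## 3 Stochastic Riccati Equations and Singular Stages

By [1, Theorem 4.1], a pair $(u,v)$ is an equilibrium if and only if the adjoint processes
$$y^i_N=Q^i_Nx_N+q^i_N,\qquad y^i_k=Q^i_kx_k+q^i_k+\mathbb E_k[a_k^\top y^i_{k+1}] \tag{3.1}$$
satisfy
$$R_ku_k+\rho_k+\mathbb E_k[b_k^\top y^1_{k+1}]=0,\qquad S_kv_k+\theta_k+\mathbb E_k[c_k^\top y^2_{k+1}]=0. \tag{3.2}$$
In our notation, the associated Riccati equations are $T^i_N=Q^i_N$ and
$$T^i_k=Q^i_k+\mathbb E_k\big[a_k^\top T^i_{k+1}\big(a_k+(b_k,c_k)\Pi_k\big)\big],\qquad \Pi_k=-\Upsilon_k^{-1}\Gamma_k, \tag{3.3}$$
where
$$\Upsilon_k=\begin{pmatrix}R_k&0\\0&S_k\end{pmatrix}+\mathbb E_k\left[\begin{pmatrix}b_k^\top T^1_{k+1}\\ c_k^\top T^2_{k+1}\end{pmatrix}(b_k,c_k)\right],\qquad \Gamma_k=\mathbb E_k\begin{pmatrix}b_k^\top T^1_{k+1}a_k\\ c_k^\top T^2_{k+1}a_k\end{pmatrix}.$$
Stage $k$ is *regular* if $\Upsilon_k$ has a bounded inverse. If stages $k,\dots,N-1$ are regular, then $T_k$ is bounded by (2.1).

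**Lemma 3.1.** *Suppose that stages $1,\dots,N-1$ are regular.*

(i) *If stage 0 is regular, then the game is well-posed, and its equilibrium is an affine state feedback with gain $\Pi$.*

(ii) *Suppose that $\Upsilon_0-\operatorname{diag}(R_0,S_0)$ has a negative principal minor. Then $R_0,S_0\succ0$ can be changed so that, for every $\xi$, some choice of $(\rho_0,\theta_0)$ leaves the game without an equilibrium.*

*Proof.* Suppose that $y^i_{k+1}=T^i_{k+1}x_{k+1}+\phi^i_{k+1}$, where $\phi_{k+1}\in L^2$ is determined by the nonhomogeneous terms of index at least $k+1$. This holds when $k+1=N$. Then (3.2) becomes
$$\Upsilon_k\binom{u_k}{v_k}+\Gamma_kx_k+\binom{\rho_k}{\theta_k}+\Phi_k=0, \tag{3.4}$$
where $\Phi_k\in L^2$ is determined by $\beta_k,\sigma_k,\phi_{k+1}$.

At a regular stage, (3.4) is equivalent to an affine feedback with gain $\Pi_k$, and (3.1) then gives the same form for $y_k$. These steps are reversible, and the feedback preserves square-integrability. So equilibria correspond bijectively to solutions $(u_0,v_0)$ of the deterministic equation (3.4) with $k=0$. This proves (i).

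The matrix in (ii) does not depend on $R_0,S_0$. Take $\operatorname{diag}(R_0,S_0)$ diagonal, with entries $\varepsilon$ at the indices of the minor and $1/\varepsilon$ elsewhere. Then $\det\Upsilon_0<0$ for small $\varepsilon$. Multiplying $R_0,S_0$ by a large factor makes the determinant positive, so some intermediate factor makes it zero. Finally, choose $(\rho_0,\theta_0)$ so that (3.4) is inconsistent. ∎

A counterexample obtained from (ii) extends to every longer horizon: append stages with zero state weights. In all constructions below, state weights that are not specified are zero.

For $f,g\in\mathbb R^{2n}$ and bounded $\mathcal F_k$-measurable matrices $U,V$, define
$$\mathcal D_k(f,g;U,V)=\mathbb E_k[f_k^\top Uf_k]\,\mathbb E_k[g_k^\top Vg_k]-\mathbb E_k[f_k^\top Ug_k]\,\mathbb E_k[g_k^\top Vf_k].$$
When $m=l=1$, we say that stage $k$ is *given to Player 2* if $R_k=1/\varepsilon$ and $S_k=\varepsilon$. Bars denote limits in $L^\infty$ as $\varepsilon\to0$.

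**Lemma 3.2.** *Let stage $k$ be given to Player 2. Suppose that $\bar T_{k+1}$ exists and that $\mathbb E_k[c_k^\top\bar T^2_{k+1}c_k]$ is bounded below by a positive constant. Then the stage is regular for small $\varepsilon$, the limit $\bar T_k$ exists, and*
$$\xi^\top(\bar T^i_k-Q^i_k)\xi=\frac{\mathcal D_k(a\xi,c;\bar T^i_{k+1},\bar T^2_{k+1})}{\mathbb E_k[c_k^\top\bar T^2_{k+1}c_k]},\qquad \xi\in\mathbb R^n. \tag{3.5}$$
*The roles of the players may be exchanged on any event in $\mathcal F_{k-1}$.*

*Proof.* Multiply the first row of $\Upsilon_k\Pi_k=-\Gamma_k$ by $\varepsilon$. The coefficient matrix converges uniformly to a triangular matrix with diagonal entries $1$ and $\mathbb E_k[c_k^\top\bar T^2_{k+1}c_k]$. So the first row of $\Pi_k$ tends to zero, and the second tends to
$$-\mathbb E_k[c_k^\top\bar T^2_{k+1}a_k]\big/\mathbb E_k[c_k^\top\bar T^2_{k+1}c_k].$$
Substitution in (3.3) gives (3.5). The computation can be carried out separately on an event in $\mathcal F_{k-1}$ and on its complement. ∎

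If the noise is i.i.d. with law $\mu$ and $U,V$ depend only on $\omega_k$, then $\mathcal D_k$ is a number, denoted by $\mathcal D$. For $n=1$, symmetrization gives
$$\mathcal D(f,g;U,V)=\frac12\iint(fg'-f'g)(UV'fg'-U'Vf'g)\,\mu(dw)\mu(dw'), \tag{3.6}$$
where unprimed functions are evaluated at $w$ and primed ones at $w'$.

**Lemma 3.3.** *Let the noise be i.i.d. with law $\mu$.*

(i) *Let $n=1$. Suppose that $w,w'\in\operatorname{supp}\mu$ satisfy*
$$1<t:=\frac{f(w)g(w')}{f(w')g(w)}<\Lambda.$$
*Then there are step functions $\tau>0$ and $U\in\{1,\Lambda\}$ with $\mathcal D(f,g;\tau U,\tau)<0$.*

(ii) *Let $f,g\in\mathbb R^{2n}$ be linearly independent, and let $\operatorname{supp}\mu$ contain at least five points. Then there are bounded $U,V\succeq0$ with $\mathcal D(f,g;U,V)<0$.*

*Proof.* (i) Let $I,I'$ be small disjoint intervals around $w,w'$. Take
$$\tau=\varepsilon+\frac{\mathbf 1_I}{\mu(I)}+\frac{\mathbf 1_{I'}}{\mu(I')},\qquad U=1+(\Lambda-1)\mathbf 1_{I'}.$$
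As $\varepsilon$ and the intervals shrink, (3.6) tends to $f(w')^2g(w)^2(t-1)(t-\Lambda)<0$.

(ii) Suppose first that $f(w)$ and $g(w)$ are independent at some support point $w$. Choose vectors $y_1,y_2$ with
$$y_1^\top f(w)=y_2^\top g(w)=1,\qquad y_1^\top g(w)=y_2^\top f(w)=2.$$
Take $U=y_1y_1^\top\mathbf 1_I/\mu(I)$ and $V=y_2y_2^\top\mathbf 1_I/\mu(I)$. Then $\mathcal D\to-3$ as $I$ shrinks to $w$.

Otherwise the matrix polynomial $f(w)g(w)^\top-g(w)f(w)^\top$, of degree at most two, vanishes identically. Its constant and quadratic coefficients show that the $2\times2$ minors of $(f,g)$ within each block of rows vanish. Its linear coefficient shows that
$$Z=f^0(g^1)^\top-g^0(f^1)^\top$$
is symmetric. The entries of $Z$ are the remaining minors, so $Z\neq0$.

Choose $y$ with $y^\top Zy\ne0$. The scalar affine functions $y^\top f(\cdot)$ and $y^\top g(\cdot)$ are then independent. Their product has at most two zeros, so it has the same strict sign at two support points. Their quotient is injective, so (i) applies to these points, suitably ordered, with $\Lambda$ large. Multiply the resulting weights by $yy^\top$. ∎

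## 4 Dynamics That Are Well-Posed for All Random Weights

**Theorem 4.1.** *Let the noise be i.i.d., with at least five points in its support. The game is well-posed for all horizons and all weights satisfying Assumption 2.1 if and only if $b=0$, or $c=0$, or*
$$\operatorname{rank}\begin{pmatrix}B&C&AB&AE\\E&F&DB&DE\end{pmatrix}=1. \tag{4.1}$$
*Sufficiency holds for every noise satisfying (2.1). If the condition fails, there is a game without an equilibrium at every horizon $N\ge2$.*

*Proof.* **Sufficiency.** Suppose that $c=0$. If $T^1_{k+1}\succeq0$, then $\Upsilon_k\succeq\delta I$, and $T^1_k-Q_k$ is a Schur complement of a positive semidefinite matrix. So every stage is regular by induction. The case $b=0$ is symmetric.

Now let $b,c\ne0$ and assume (4.1). Then $b=h\eta_1^\top$ and $c=h\eta_2^\top$ for some $h\in\mathbb R^{2n}$, and $a\,h(w)=\lambda(w)h$ for a scalar affine function $\lambda$. Put $t^i_k=\mathbb E_k[h_k^\top T^i_{k+1}h_k]$, so that $t^i_{N-1}\ge0$.

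Suppose that $t^1_k,t^2_k\ge0$. The matrix $\Upsilon_k$ is a rank-one perturbation of $\operatorname{diag}(R_k,S_k)$, and
$$\frac{\det\Upsilon_k}{\det R_k\det S_k}=J_k:=1+t^1_k\eta_1^\top R_k^{-1}\eta_1+t^2_k\eta_2^\top S_k^{-1}\eta_2\ge1.$$
Thus stage $k$ is regular. The closed-loop matrix $a_k+(b_k,c_k)\Pi_k$ maps $h(w)$ to $\lambda(w)h_k/J_k$. Therefore
$$h(w)^\top T^i_kh(w)=h(w)^\top Q^i_kh(w)+\lambda(w)^2t^i_k/J_k\ge0.$$
Taking $w=\omega_{k-1}$ gives $t^i_{k-1}\ge0$. All stages are regular, and Lemma 3.1(i) applies.

**Necessity.** Let $b,c\ne0$, and suppose first that $\operatorname{rank}(b,c)\ge2$. Then some column $f$ of $b$ and some column $g$ of $c$ are independent. Take $N=1$, $Q_1=U(\omega_0)$ and $P_1=V(\omega_0)$, with $U,V$ from Lemma 3.3(ii). The negative number $\mathcal D(f,g;U,V)$ is a principal minor as required in Lemma 3.1(ii).

Suppose next that $\operatorname{rank}(b,c)=1$. After changing control coordinates and dropping components that do not act, we may assume that $m=l=1$ and $b=c=h$. Since (4.1) fails, $a\,h(w)$ is independent of $h$ for all but at most one $w$. Choose such a support point $w^*$, and take $U,V$ with $\mathcal D(a\,h(w^*),h;U,V)<0$. This forces $\mathbb E[h_1^\top V(\omega_1)h_1]>0$, and the inequality persists for $w$ in an interval $I$ around $w^*$.

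Take $N=2$, $Q_2=\mathbf 1_I(\omega_0)U(\omega_1)$ and $P_2=V(\omega_1)$, and give stage 1 to Player 2. By (3.5), $\mathbb E[h_0^\top\bar T^1_1h_0]<0$. So Lemma 3.1(ii) applies for small $\varepsilon$. ∎

For scalar games the restriction on the support can be removed. Call $f,g\in\mathbb R^2$ *compatible* with $\mu$ if they are linearly dependent, or if each of the sets $\{w:f(w)g(w)>0\}$ and $\{w:f(w)g(w)<0\}$ contains at most one support point.

**Theorem 4.2.** *Consider scalar dynamics with $b,c\ne0$ and i.i.d. noise of law $\mu$. The game is well-posed for all horizons and weights if and only if the pairs $(a,b)$, $(a,c)$ and $(b,c)$ are all compatible with $\mu$.*

*Proof.* **Sufficiency.** Write $T^i=T^i_{k+1}$. We use the identities
$$\det\Upsilon_k=R_kS_k+S_k\mathbb E_k[T^1b_k^2]+R_k\mathbb E_k[T^2c_k^2]+\mathcal D_k(b,c;T^1,T^2), \tag{4.2}$$
$$(T^1_k-Q_k)\det\Upsilon_k=R_kS_k\mathbb E_k[T^1a_k^2]+S_k\mathcal D_k(a,b;T^1,T^1)+R_k\mathcal D_k(a,c;T^1,T^2). \tag{4.3}$$
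The first is a direct expansion. By the Schur formula, the left side of the second is the determinant of
$$\operatorname{diag}(0,R_k,S_k)+\mathbb E_k\big[(T^1a_k,T^1b_k,T^2c_k)^\top(a_k,b_k,c_k)\big].$$
Expand it in $R_k$ and $S_k$. The constant term vanishes because $a,b,c\in\mathbb R^2$ are linearly dependent, and (4.3) remains. A symmetric identity holds for Player 2.

For a compatible pair and support points $w,w'$, the numbers $fg'$ and $f'g$ are equal or have a non-positive product. So the integrand in (3.6) is non-negative whenever $U,V\ge0$. Freezing the past noise gives $\mathcal D_k\ge0$. By (4.2), (4.3) and backward induction, $T^i_k\ge0$ and $\det\Upsilon_k\ge\delta^2$. Hence every stage is regular.

**Necessity.** Lemma 3.3(i), with $\Lambda$ large, applies to any incompatible pair. For the pair $(b,c)$, use the resulting functions as terminal weights with $N=1$. For $(a,c)$, use them as terminal weights depending on $\omega_1$ with $N=2$, and give stage 1 to Player 2. Then $\bar T^1_1$ is a negative constant by (3.5). In both cases Lemma 3.1(ii) applies. The pair $(a,b)$ is symmetric. ∎

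**Remark 4.3.** The number five in Theorem 4.1 is sharp. If the support is $w_1<w_2<w_3<w_4$, the dynamics $a(w)=w-w_1$ and $b(w)=c(w)=w-w_3$ satisfy the condition of Theorem 4.2 but violate (4.1).

**Remark 4.4.** If all weights of a scalar game are deterministic, then so is $T$, and each $\mathcal D_k$ in (4.2) and (4.3) equals $T^iT^j$ times a Gram determinant. The same induction then gives well-posedness for all dynamics. Every scalar counterexample in this paper therefore depends on the randomness of the weights.

## 5 The Tolerance of Scalar Games

All games in this section are scalar. For $K\ge1$, define
$$\ell(K)=\begin{cases}1+8/K^2,&1\le K\le2,\\ (K+1)/(K-1),&K\ge2.\end{cases}$$
This function decreases from $\ell(1)=9$ to $1$. For $\varphi\in(0,\pi/2]$, put $s=\sin\varphi$ and $K_1=1$, and let $K_{j+1}$ be the larger root of
$$K^2-\frac{K_j+1}{s}K+K_j=0. \tag{5.1}$$
In particular, $K_2=\cot(\varphi/2)$.

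We say that the players *share an input at angle $\varphi$* if $a,b,c\ne0$, the vectors $b$ and $c$ are parallel, and the angle between $a$ and $b$ is $\varphi$. In this case we may assume
$$b=c,\qquad |a|=|b|=1,\qquad\langle a,b\rangle=\cos\varphi. \tag{5.2}$$
Indeed, replacing $x_k$ by $|a|^{-k}x_k$ and rescaling the controls multiplies the weights by deterministic constants and preserves the spread.

### 5.1 Existence below the Threshold

**Lemma 5.1.** *For each $K\ge1$ there is $\gamma_K>0$ with the following property. If $Q,P\in[1,\ell(K)]$, and if $x=x'+x''$ and $d=x'-x''$ for real $x',x''$, then*
$$Qxx'+Pxx''\ge\gamma_K(K^2x^2-d^2).$$

*Proof.* The numbers $xx'$ and $xx''$ equal $(x^2\pm xd)/2$, and at most one of them is negative. So the left side is at least
$$x^2-\frac{\ell(K)-1}2\,|x|\,(|d|-|x|)^+.$$
If $K\le2$, use $|x|(|d|-|x|)^+\le d^2/4$, which gives $\gamma_K=1/K^2$. If $K\ge2$, use
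$$|x|(|d|-|x|)^+\le \frac{d^2}{2K}+\Big(\frac K2-1\Big)x^2,$$
which gives $\gamma_K=1/(2K(K-1))$. ∎

With a shared input the two controls can cancel, so their contributions to the state cannot be bounded by the state itself. The next proof avoids this by assigning the whole net control to a player who pushes in its direction.

**Lemma 5.2.** *Suppose that the players share an input at angle $\varphi$ and that the spread is at most $\ell(K_N)$. Then all stages are regular, and $T^1_j,T^2_j\ge0$ for $1\le j\le N$.*

*Proof.* Assume (5.2). Since $\mathcal D_k(b,b;\cdot,\cdot)=0$, identity (4.2) shows that stage $j-1$ is regular whenever $T^1_j,T^2_j\ge0$. This holds for $j=N$. By backward induction and symmetry, it suffices to prove $T^1_j\ge0$ when $j\ge1$ and stages $j,\dots,N-1$ are regular.

*Step 1: Splitting the trajectory.* Start from $x_j=\mathbf 1_{\{T^1_j<0\}}$, set the nonhomogeneous terms to zero, and use the feedback $\Pi$. Then $y^i_k=T^i_kx_k$ satisfies (3.1) and (3.2) for $k\ge j$. Put
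$$\zeta_k=u_k+v_k,\qquad \zeta'_k=\zeta_k\mathbf 1_{\{u_k\zeta_k\ge0\}},\qquad \zeta''_k=\zeta_k-\zeta'_k.$$
These processes are predictable, and $u_k\zeta'_k\ge0$. Also $v_k\zeta''_k\ge0$, because $v_k\zeta_k=\zeta_k^2-u_k\zeta_k$.

Define $x'$ and $x''$ by
$$x'_{k+1}=a_kx'_k+b_k\zeta'_k,\quad x'_j=x_j,\qquad x''_{k+1}=a_kx''_k+b_k\zeta''_k,\quad x''_j=0.$$
Then $x=x'+x''$. Equations (3.1) and (3.2) give
$$\mathbb E[y^1_kx'_k]-\mathbb E[y^1_{k+1}x'_{k+1}]=\mathbb E[Q_kx_kx'_k+R_ku_k\zeta'_k],$$
and the analogous identity for $y^2$ and $x''$. Summing both identities and dropping the non-negative control terms yields
$$\mathbb E\big[T^1_j\mathbf 1_{\{T^1_j<0\}}\big]\ge\sum_{k=j}^N\mathbb E[Q_kx_kx'_k+P_kx_kx''_k]. \tag{5.3}$$

*Step 2: The effect of the sign changes.* The difference $d=x'-x''$ satisfies $d_j=x_j$ and $d_{k+1}=a_kd_k\pm b_k\zeta_k$, with predictable signs. We claim that
$$\|d_k\|\le K_{k-j+1}\|x_k\|. \tag{5.4}$$
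This holds for $k=j$. Suppose that $\|d_k\|\le K\|x_k\|$, and put $X=s\|x_k\|$ and $Y=\|x_k\cos\varphi+\zeta_k\|$. By (5.2), we have $\|x_{k+1}\|^2=X^2+Y^2$. Since $\|\zeta_k\|\le Y+X\cot\varphi$, we also have
$$\|d_{k+1}\|^2=s^2\|d_k\|^2+\|d_k\cos\varphi\pm\zeta_k\|^2\le K^2X^2+\big((K+1)X\cot\varphi+Y\big)^2.$$
So $\|d_{k+1}\|$ is at most $\|x_{k+1}\|$ times the operator norm of
$$\begin{pmatrix}K&0\\(K+1)\cot\varphi&1\end{pmatrix}.$$
The singular values of this matrix have product $K$ and sum $(K+1)/s$. Hence its norm is the next term of the recursion (5.1), which proves (5.4). The norm is at least $K$, so the sequence $(K_j)$ is non-decreasing.

*Step 3: Conclusion.* Since $j\ge1$, (5.4) gives $\|d_k\|\le K_N\|x_k\|$ for $j\le k\le N$. By Lemma 5.1, the $k$-th term on the right of (5.3) is at least
$$z_k\gamma_{K_N}\big(K_N^2\|x_k\|^2-\|d_k\|^2\big)\ge0.$$
Therefore $T^1_j\ge0$ almost surely. ∎

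### 5.2 Non-existence above the Threshold

We describe finite noise laws by *frames*: finite sets of pairwise non-parallel vectors $e_i\in\mathbb R^2$ with $\sum_ie_ie_i^\top=I$. If no first coordinate vanishes, write $e_i=\pm\sqrt{\mu_i}\,(1,w_i)^\top$. The law $\sum_i\mu_i\delta_{w_i}$ then has mean 0 and variance 1, and
$$\mathbb E[U(\omega)f(\omega)g(\omega)]=\sum_iU(w_i)\langle f,e_i\rangle\langle g,e_i\rangle.$$
An arbitrarily small rotation makes all first coordinates non-zero. Our constructions end in strict inequalities that depend continuously on the frame, so we may compute with any frame.

**Lemma 5.3.** *Let $f,g\in\mathbb R^2$ be independent, at angle $\psi$, and let $\Lambda>\ell(\cot(\psi/2))$. There are a noise law with at most three values and functions $U,V\in\{1,\Lambda\}$ with $\mathcal D(f,g;U,V)<0$.*

*Proof.* Rescaling does not change the sign of $\mathcal D$, so assume $|f|=|g|=1$ and $\langle f,g\rangle=-\cos\psi$. The vectors $x=f+g$ and $d=f-g$ are orthogonal, and $|d|=K|x|$ with $K=\cot(\psi/2)$.

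Put $t=\max(2,K)$. Give each of $r=\pm t$ the mass $m_r=K^2/(2t^2)$, and give $r=0$ the remaining mass, if any. The vectors
$$e_r=\sqrt{m_r}\Big(\frac x{|x|}+\frac rK\frac d{|d|}\Big)$$
form a frame, and $\langle d,e_r\rangle=r\langle x,e_r\rangle$.

Let $U=\Lambda$ at $r=-t$ and $V=\Lambda$ at $r=t$, and let both equal 1 elsewhere. With $f$ and $g$ evaluated at the noise,
$$\mathbb E[Uf(f+g)]=\mathbb E[Vg(f+g)]=\frac{|x|^2}2\big(1-(\Lambda-1)m_t(t-1)\big).$$
This is negative because $m_t(t-1)=1/(\ell(K)-1)$. Thus $\mathbb E[Ufg]<-\mathbb E[Uf^2]$ and $\mathbb E[Vfg]<-\mathbb E[Vg^2]$. Multiplying these inequalities gives $\mathcal D<0$. ∎

**Lemma 5.4.** *If the players share an input at angle $\varphi<\pi/2$ and $N\ge2$, then $\Lambda_N\le(K_N+1)/(K_N-1)$.*

*Proof.* Assume (5.2), and put $\alpha_\pm=\sqrt{(1\pm s)/2}$. Since $2\alpha_+\alpha_-=\cos\varphi$, there is an orthonormal basis in which $a=(\alpha_+,\alpha_-)$ and $b=(\alpha_-,\alpha_+)$. Use this basis as the frame of an i.i.d. noise with two outcomes. By (3.6),
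$$\mathcal D(a,b;U,V)=s\,(U_1V_2\alpha_+^2-U_2V_1\alpha_-^2), \tag{5.5}$$
where the subscripts denote outcomes.

Define a predictable *active player*. Player 2 is active at time 1. The active player stays the same after the first outcome and changes after the second. Give each stage $1,\dots,N-1$ to its active player. At time $N$, give the active player the weight $\Lambda$ and the other player the weight 1.

Suppose that at time $k+1$ the limiting Riccati values of the active and the inactive player are constants $t>0$ and $\nu t>0$. This holds at time $N$ with $\nu=1/\Lambda$. Over the two outcomes, the player active at time $k$ then faces the values $t(1,\nu)$, and the other player faces $t(\nu,1)$. By (3.5) and (5.5), their values at time $k$ are respectively
$$\frac{t\,s^2\nu}{\alpha_-^2+\nu\alpha_+^2}>0\qquad\text{and}\qquad\frac{t\,s(\nu^2\alpha_+^2-\alpha_-^2)}{\alpha_-^2+\nu\alpha_+^2}.$$
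So the ratio evolves by $\nu_k=\Psi(\nu_{k+1})$, where
$$\Psi(\nu)=\frac{(1+s)\nu-(1-s)/\nu}{2s}$$
is continuous and strictly increasing on $(0,\infty)$.

Put $\kappa_j=(K_j-1)/(K_j+1)$. Then $\kappa_1=0$, and $\kappa_j>0$ for $j\ge2$. With $K=K_{j+1}$, equation (5.1) gives $K/s=(K^2+K_j)/(K_j+1)$. Hence
$$\Psi(\kappa_{j+1})=\frac{K^2+1-2K/s}{K^2-1}=\kappa_j.$$
If $\Lambda$ is slightly larger than $1/\kappa_N$, it follows that $0<\nu_k<\kappa_k$ for $2\le k\le N$, and that $\nu_1<0$. Thus $\bar T^1_1$ is a negative constant, and Lemma 3.1(ii) applies for small $\varepsilon$. ∎

### 5.3 The Critical Ratio

**Theorem 5.5.** *The tolerance of scalar dynamics is as follows.*

(i) *If $b=0$, or $c=0$, or $a,b,c$ lie on one line, then $\Lambda_N=\infty$ for all $N$.*

(ii) *If the players share an input at angle $\pi/2$, then $\Lambda_1=\infty$ and*
$$\Lambda_N=9\qquad\text{for every }N\ge2.$$

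(iii) *If the players share an input at angle $\varphi\in(0,\pi/2)$, then $\Lambda_1=\infty$, $\Lambda_2=\ell(\cot(\varphi/2))$, and*
$$\Lambda_N=\frac{K_N+1}{K_N-1}\qquad\text{whenever }K_N\ge2.$$
*The quotient $(\Lambda_N-1)/\sin^N\varphi$ has a finite positive limit. For the finitely many $N\ge3$ with $K_N<2$,*
$$1+\frac8{K_N^2}\le\Lambda_N\le\min\Big\{\Lambda_2,\frac{K_N+1}{K_N-1}\Big\}.$$
*There are no such $N$ if $\varphi\le\pi/3$.*

(iv) *If $b$ and $c$ are independent, at angle $\psi$, then $\Lambda_N=\ell(\cot(\psi/2))$ when $N=1$ or $a=0$, and $\Lambda_N=1$ otherwise.*

*Proof.* Part (i) is the sufficiency in Theorem 4.1.

**Parts (ii) and (iii).** Identity (4.2) gives $\Lambda_1=\infty$. Lemmas 5.2 and 3.1(i) give $\Lambda_N\ge\ell(K_N)$.

Let $\Lambda>\ell(K_2)$, and apply Lemma 5.3 to $(a,c)$. Take $N=2$, $Q_2=U(\omega_1)$ and $P_2=V(\omega_1)$, and give stage 1 to Player 2. Then $\bar T^1_1$ is a negative constant, so Lemma 3.1(ii) applies. Appending stages gives $\Lambda_N\le\ell(K_2)$ for all $N\ge2$.

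If $\varphi=\pi/2$, then $K_j=1$ for all $j$, which proves (ii). If $\varphi<\pi/2$, Lemma 5.4 supplies the other upper bound, and this bound equals $\ell(K_N)$ when $K_N\ge2$.

Finally, (5.1) reads $K_{j+1}=(K_j+1)/s-K_j/K_{j+1}$. Since $K_j\le K_{j+1}$,
$$K_j/s\le K_{j+1}\le(K_j+1)/s.$$
For $s<1$, the sequence $s^jK_j$ is therefore non-decreasing and bounded. This gives $K_N\to\infty$ and the stated limit. For $\varphi\le\pi/3$, we have $K_3\ge K_2/s\ge2$.

**Part (iv).** Put $K=\cot(\psi/2)$. For real $u,v$, the inequality $2|\langle bu,cv\rangle|\le(|bu|^2+|cv|^2)\cos\psi$ implies $|bu-cv|\le K|bu+cv|$.

If $N=1$ or $a=0$, then $T^i_{k+1}=Q^i_{k+1}$ at each stage. Suppose that the spread is at most $\ell(K)$. Apply Lemma 5.1 with $x'=b_ku$ and $x''=c_kv$, and take $\mathbb E_k$. This gives
$$(u,v)\,\Upsilon_k\,(u,v)^\top\ge\delta(u^2+v^2),$$
so every stage is regular. Conversely, Lemma 5.3 applied to $(b,c)$ and Lemma 3.1(ii) give a counterexample for each $\Lambda>\ell(K)$.

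It remains to treat $a\ne0$ and $N\ge2$, and it is enough to take $N=2$. Fix $\Lambda>1$ and use standard Gaussian noise. Lemma 3.3(i), applied at two nearby points, gives step functions $\tau>0$ and $U\in\{1,\Lambda\}$ with $\mathcal D(b,c;\tau U,\tau)<0$. For a positive step function $r$, take
$$Q_2=U(\omega_0),\quad P_2=1,\quad R_1=U(\omega_0)r(\omega_0),\quad S_1=r(\omega_0).$$
The factor $U$ cancels from the first row of $\Upsilon_1\Pi_1=-\Gamma_1$. So stage 1 is regular, and $(T^1_1,T^2_1)=\chi(r)\,(U,1)$, where
$$\chi(r)=\min_{u,v}\big\{|a+bu+cv|^2+r(u^2+v^2)\big\}.$$
Since $b$ and $c$ span $\mathbb R^2$, the function $\chi$ takes every value in $(0,|a|^2)$. Choose $r$ so that $\chi(r)$ is a constant multiple of $\tau$. Then $\mathcal D(b,c;T^1_1,T^2_1)<0$, and Lemma 3.1(ii) applies. ∎

For example, the game with $x_{k+1}=x_k+(u_k+v_k)\omega_k$ and $1\le Q_k,P_k\le9$ is well-posed for every horizon, noise and choice of control weights. No constant above 9 is valid for all profiles $(z_k)$.

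For generic dynamics, the collapse of the tolerance requires neither a special noise law nor random control weights.

**Proposition 5.6.** *Let $a,b,c\ne0$, with $a$ neither parallel nor orthogonal to $c$. Let the noise be i.i.d. with support $\mathbb R$. There is $\varrho>1$ such that, whenever $\Lambda>1$ and*
$$\varrho^{N-1}>\frac{\Lambda+1}{\Lambda-1},$$
*some game of horizon $N$ has no equilibrium although its only random coefficient is $Q_N\in\{1,\Lambda\}$.*

*Proof.* Let $g$ be the component of $a$ orthogonal to $c$. The vectors $a$ and $g$ are independent, so $a(w)g(w)<0$ on some interval. Since $\mathbb E[a_0g_0]=|g|^2>0$, we have
$$\varrho:=\mathbb E|a_0g_0|/|g|^2>1.$$
Put $Z=\prod_{k=1}^{N-1}a_kg_k$, $Q_N=1+(\Lambda-1)\mathbf 1_{\{Z<0\}}$ and $P_N=1$. Give stages $1,\dots,N-1$ to Player 2.

By (3.5) and induction, $\bar T^2_k=|g|^{2(N-k)}$ and $\bar T^1_k=\mathbb E_k[\bar T^1_{k+1}a_kg_k]$. Hence
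$$\bar T^1_1=\mathbb E[Q_NZ]=\frac{|g|^{2(N-1)}}2\big(\Lambda+1-(\Lambda-1)\varrho^{N-1}\big)<0.$$
Apply Lemma 3.1(ii) for small $\varepsilon$. ∎

## 6 Conclusion

For constant dynamics and i.i.d. noise with at least five values, convexity alone guarantees well-posedness only when one player has no influence or the rank condition (4.1) holds. No non-degeneracy hypothesis on the dynamics can therefore replace the invertibility assumption in [1]. In scalar games a bound on the spread of the state weights can replace it. When control weights and noise are arbitrary and the case of Theorem 5.5(i) is excluded, a bound above 1 works for all horizons only if the free dynamics vanish or are orthogonal to a shared input. It never exceeds 9.

Three questions remain open:

1. the exact tolerance in Theorem 5.5(iii) when $N\ge3$ and $K_N<2$;
2. the tolerance of an orthogonal shared input under Gaussian noise, which for $N\geq2$ is finite and at least 9;
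3. the corresponding constants for matrix weights and for costs with cross terms.
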